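# Adiabatic Preparation of Unique Ground States of Finite-Range Lattice Hamiltonians with Gap Exponent (D+5)/2

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

Slowly deforming a Hamiltonian is one of the simplest ways for a quantum device to reach a ground state. Its cost is governed by the spectral gap $\Delta$. For sufficiently regular paths of bounded norm, a time $\Delta^{-2}$ suffices up to logarithms [1, 2]. The norm of a lattice Hamiltonian, however, grows with the number of sites $n$. Bachmann, De Roeck and Fraas [3] showed that at constant gap, local observables can nevertheless be prepared in a time independent of $n$. This leaves open how that time grows as the gap closes.

Bandyopadhyay, Molteni, McMahon and Dunjko [4] meet this question in a quantum learning algorithm. Their Theorem 1 gives error $\epsilon$ in time $\mathrm{poly}(\log n,1/\epsilon)$, when the inverse gap and the support of the observable are polylogarithmic in $n$. Polylogarithmic dependence on $n/\epsilon$ is known for certain frustration-free constructions [5]. For analytic paths in $D$ dimensions, Bachmann, Maier and Young [6] prove stretched-exponential closeness to a dressed ground state. They allow more general interactions and spectra than we do, but their constants depend on the gap in an unspecified way. Explicit powers of the gap are known for local counterdiabatic driving, which adds terms to the Hamiltonian. There Orfi and Sels [7] obtain expansion order $\Delta^{-(D+1)}$ and spatial range $\Delta^{-(D+2)}$, up to logarithms.

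In this work we consider bounded finite-range interactions in $D\ge1$ dimensions, with a unique ground state along the path. We prove that the time
$$\Delta^{-(D+5)/2}\,\mathrm{polylog}\frac{|X|}{\epsilon\Delta}$$
suffices for every observable supported on a set $X$. This holds for any $C^1$ path with bounded derivative after a short time average. It also holds at uniform speed for Gevrey paths that are flat at their endpoints. In the regime of Ref. [4], the entire ground state is then prepared with infidelity $\epsilon$ in time $\mathrm{polylog}(n/\epsilon)$.

The bound does not depend on the dimension of the sites, and among such bounds the exponent $(D+5)/2$ is optimal in every $D$. Our matching examples use sites of dimension $\mathrm{polylog}(1/\Delta)$. We do not prove optimality when every site is a qubit.

The upper bound builds on a result of Kuwahara, Arad, Amico and Vedral [8]: a sum of $V$ local terms fluctuates only by $O(\sqrt{V/\Delta})$ in a gapped ground state. Using Combes–Thomas conjugation [9], we extend this to every vector in a superadiabatic expansion [10]. As in Ref. [3], we compare the evolution with a dressed ground state. Our dressing is itself a short time evolution, in the spirit of the forward and backward evolutions of Ref. [11]. The lower bound uses the log-concavity methods of Brascamp and Lieb [12].

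## II. PROBLEM STATEMENT

Let $\Lambda\subset\mathbb Z^D$ consist of $n$ sites, each with a finite-dimensional Hilbert space, and let $d$ be the $\ell^\infty$ distance. Fix a range $r$. A *term at $x$* is an operator supported within distance $r$ of $x$. A *local Hamiltonian* is a sum over $x\in\Lambda$ of Hermitian terms at $x$ of norm at most one. Unless stated otherwise, constants $C,c>0$ depend only on $D$ and $r$. We write
$$\alpha=(D+5)/2 .$$

**Problem 1 (Adiabatic preparation).** *Let $H_s=\sum_xh_x(s)$, $s\in[0,1]$, be a $C^1$ path of local Hamiltonians with $\|h_x'(s)\|\le1$. Assume that each $H_s$ has a unique ground state $\psi_s$ and gap at least $\Delta\in(0,1]$. Given a Hermitian $O$ supported on $X\neq\emptyset$ and $\epsilon\in(0,1/2]$, evolve $\psi_0$ into a state $\Psi$ such that*
$$|\langle\Psi,O\Psi\rangle-\langle\psi_1,O\psi_1\rangle|\le\epsilon\|O\|.\tag{1}$$

Unlike Ref. [4], we assume no relation between $\Delta$, $|X|$ and $n$. Only the full Hamiltonians $H_s$ are assumed to be gapped.

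Extend the path by $H_s=H_0$ for $s<0$ and $H_s=H_1$ for $s>1$. Let $\theta$ be the smooth step that equals $0$ for $s\le0$ and $1$ for $s\ge1$, with $\theta'(s)\propto e^{-1/(s(1-s))}$ in between. It satisfies $|\theta^{(j)}|\le(C_0j^2)^j$ for $j\ge1$, with an absolute constant $C_0\ge1$. We solve $i\dot\Psi=G(t)\Psi$ with one of two drives:

- The *uniform drive* is $G(t)=H_{t/\kappa}$, run for time $\kappa$.
- The *averaged drive* is $G(t)=\int_0^1\theta'(y)H_{(t-\tau y)/\kappa}\,dy$, run for time $\kappa+\tau$, where $\tau\le\kappa$.

For a linear interpolation, averaging only changes the schedule.

We use the Lieb–Robinson bound [13] in the following form. There is $v=v(D,r)\ge1$ such that, if $U$ is generated by a time-dependent local Hamiltonian in time $T$, $O$ is supported on $X$, and $f$ is a term at $x$, then
$$\|[U^\dagger OU,f]\|\le C\|O\|\|f\|e^{vT-d(x,X)}.\tag{2}$$
Inverses and products of such unitaries are of the same kind, with the times added.

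## III. ADIABATIC STATE PREPARATION

The argument has three parts: a fluctuation bound, a dressing that confines the problem to a ball of radius about $1/\Delta$, and a summation of the local errors. We first state the result.

### A. Run time

The exponent can be anticipated as follows. A ball of radius $1/\Delta$ has $V\approx\Delta^{-D}$ sites. The usual condition $\kappa\gg\|H_s'\|/\Delta^2$, applied to this ball, suggests the time $\Delta^{-(D+2)}$. Replacing the norm $V$ by the fluctuation $\sqrt{V/\Delta}$ gives $\Delta^{-\alpha}$.

**Theorem 1.** *In Problem 1, put $m=|X|/(\epsilon\Delta)$. The final state satisfies (1) in each of the following cases.*

*(a) The drive is the averaged one, with a suitable window $\tau\le\kappa$, and*
$$\kappa\ge C\Delta^{-\alpha}\log^{3\alpha+1}m .$$

*(b) The drive is uniform, the extended path is smooth on $\mathbb R$ with $\|h_x^{(j)}\|\le(A_0j^\beta)^j$ for all $j\ge1$ and some $\beta\ge1$, and*
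$$\kappa\ge C\Delta^{-\alpha}\log^{\max\{3\alpha+1,\,2\beta+3\}}m .$$
*Here $C$ also depends on $A_0$ and $\beta$.*

*(c) The drive is uniform, the extended path is smooth on $\mathbb R$ with $\|h_x^{(j)}\|\le A_j$ for all $j\ge1$, and $\kappa\ge C\Delta^{-\alpha}m^\eta$. Here $\eta>0$ is arbitrary, and $C$ also depends on $\eta$ and finitely many $A_j$.*

*In each case, at every time $t$, the expectation of every single-site observable of norm one is within $1/4$ of its value in $\psi_{t/\kappa}$.*

Taking $X=\Lambda$ and $O=|\psi_1\rangle\langle\psi_1|$ gives the infidelity bound stated in the introduction.

### B. Fluctuations near the bottom of the spectrum

Call an eigenvalue $E$ of a local Hamiltonian $H$ *$\Delta$-low* if it is simple, no other eigenvalue lies in $(E-\Delta,E+\Delta)$, and $H\ge E-4\Delta$. This covers ground states, as well as an excited state needed in Section IV. Let $\psi$ be the normalized eigenvector, and write
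$$P=|\psi\rangle\langle\psi|,\qquad P^\perp=1-P,\qquad R=(H-E)^{-1}P^\perp,\qquad\langle\,\cdot\,\rangle=\langle\psi,\,\cdot\,\psi\rangle .$$

Fix $B\subset\Lambda$ and $V\ge\max\{|B|,3\}$. Let $\mathcal A$ be the set of operators $A=\sum_{x\in B'}(a_x-\langle a_x\rangle)$, where the points of $B'\subset B$ are more than $2r$ apart and $a_x$ is a Hermitian term at $x$ of norm at most one. The summands of $A$ commute. For $k\ge0$ define the norms
$$\|\phi\|_k=\max\Big\{\|\phi\|,\ V^{-k}\sup_{A\in\mathcal A}\|e^{\mu A}\phi\|\Big\},\qquad\mu=c\sqrt{\Delta/V}.$$
They are nonincreasing in $k$.

**Lemma 1.** *Let $E$ be $\Delta$-low and $c$ small enough. Then $\|\psi\|_0\le2$ and $\|R\phi\|_k\le C\Delta^{-1}\|\phi\|_k$. For any sum $W=\sum_{x\in B}w_x$ of terms, not necessarily Hermitian,*
$$\|(W-\langle W\rangle)\phi\|_{k+1}\le C(k+1)\sqrt{V/\Delta}\,\log V\,\max_x\|w_x\|\;\|\phi\|_k.\tag{3}$$

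*Proof.* Fix $A\in\mathcal A$ and write $Z^z=e^{zA}Ze^{-zA}$ for any operator $Z$. At most $CV$ terms of $H$ overlap $A$, and each overlaps at most $C$ of its commuting summands. For real $|z|\le1$, the Hermitian part of $H^z$ is $(H^z+H^{-z})/2$. The first order cancels, so this differs from $H$ by at most $CVz^2$. Choose $\mu_0=c'\sqrt{\Delta/V}\le1$ with $CV\mu_0^2\le\Delta/2$.

Let $Y=\Delta(H-E+5\Delta)^{-1}$, so that $\|Y\|\le1$. For real $|z|\le\mu_0$, the Hermitian part of $H^z-E+5\Delta$ is at least $\Delta/2$, and hence $\|Y^z\|\le2$. The same holds for complex $|z|\le\mu_0$, since the imaginary part of $z$ acts by a unitary conjugation. With $\mu=\mu_0/360$, the Schwarz lemma gives $\|Y^\mu-Y\|\le1/120$.

The eigenvalue $1/5$ of $Y$ is at distance at least $1/30$ from the others. On the circle $|y-1/5|=1/60$ we therefore have $\|(y-Y^\mu)^{-1}\|\le120$. Conjugating the identities
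$$P=\frac1{2\pi i}\oint(y-Y)^{-1}dy,\qquad R=\frac{Y}{5\Delta}\,\frac1{2\pi i}\oint\frac{(y-Y)^{-1}}{y-1/5}\,dy$$
gives $\|P^\mu\|\le2$ and $\|R^\mu\|\le48/\Delta$. Also $\|P^\mu\|=\|e^{\mu A}\psi\|\,\|e^{-\mu A}\psi\|$, and both factors are at least one by Jensen's inequality. This proves the first two claims.

For (3), normalize $\max_x\|w_x\|=1$. Splitting into Hermitian and anti-Hermitian parts and into residue classes modulo $2r+1$ writes $W-\langle W\rangle$ as a sum of at most $C$ elements of $\mathcal A\cup i\mathcal A$. The scalar inequality $|y|\le k\log V+V^{-k}(e^y+e^{-y})$ gives
$$\|A\phi\|\le\mu^{-1}(k\log V+2)\|\phi\|_k .$$
This bounds the unweighted part of the norm. For the weighted part, use $\|(W-\langle W\rangle)^\mu\|\le CV$. The factor $V$ is absorbed in passing from $k$ to $k+1$. ∎

### C. Dressing by a short evolution

Given an integer $N\ge1$ and $\rho\in(0,1/2]$, set
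$$\nu=\frac{c_1\rho\Delta}{N},\qquad\tau=\frac{C_0(N+2)^2}{\nu},\qquad\delta=\rho^N,\qquad\text{and assume}\quad\kappa\ge C_1\tau^\alpha\log\tau.\tag{4}$$
The small constant $c_1$ and the large constant $C_1$ are fixed in the proof of Lemma 2. Note that $\tau\ge N/(\rho\Delta)$, so $e^{-\Delta\tau}\le\delta$.

Write $H(t)=H_{t/\kappa}$, with dots for derivatives in $t$ (one-sided at $t=0,\kappa$). A smooth local Hamiltonian $G(t)=\sum_xg_x(t)$ is *admissible* if it equals $H_0$ for $t\le0$, equals $H_1$ for $t\ge\kappa+\tau$, and satisfies
$$\|g_x(t)-h_x(t/\kappa)\|\le\frac\tau\kappa,\qquad\|\partial_t^jg_x(t)\|\le\frac\tau\kappa\,\nu^j\quad(1\le j\le N+1).\tag{5}$$

For $u\in[-\tau,0]$ let $\chi(u)=\theta(1+u/\tau)$. Then $|\chi^{(j)}|\le\nu^j$ for $j\le N+2$. The local Hamiltonian
$$G_t(u)=H(t)+\sum_xw_x(u),\qquad w_x(u)=\chi(u)\big(g_x(t+u)-h_x(t/\kappa)\big),$$
starts at rest at $H(t)$ and merges with the true drive at $u=0$. Let $S_t(u)$ be its propagator from $-\tau$ to $u$. Our dressing unitary is $S_t=S_t(0)$.

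We have $(\partial_t-\partial_u)G_t(u)=\sum_xF_x(u)$, where
$$F_x(u)=(1-\chi(u))\,\dot h_x-\chi'(u)\big(g_x(t+u)-h_x(t/\kappa)\big).$$
The operator $iS_t(u)^\dagger(\partial_t-\partial_u)S_t(u)$ equals $-H(t)$ at $u=-\tau$, and its $u$-derivative is $S_t(u)^\dagger\sum_xF_x(u)S_t(u)$. Integrating gives the exact identity
$$S_t^\dagger G(t)S_t-iS_t^\dagger\dot S_t=H(t)-\sum_xK_x,\qquad K_x=\int_{-\tau}^0S_t(u)^\dagger F_x(u)S_t(u)\,du.\tag{6}$$

**Lemma 2.** *Assume (4), $\tau\delta\le1/2$, and that $G$ is admissible. Let $\psi$ belong to a $\Delta$-low eigenvalue of $H(t)$.*

*(i) For every $x$, $\|P^\perp K_x\psi-iR\dot h_x\psi\|\le C\kappa^2\delta$.*

*(ii) For every single-site $O$, $|\langle S_t^\dagger OS_t\rangle-\langle O\rangle|\le C(\rho+\tau\delta)\|O\|$.*

*(iii) If $n\le\tau^D$, then $\|P^\perp S_t\psi\|\le C(\rho+\tau\delta)$.*

*Proof.* Write $H=H(t)-E$, $F=F_x$ and $a=2\tau/\kappa$. The energy shift changes propagators only by phases. By (5) and the Leibniz rule,
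$$\|w_y^{(j)}\|\le a(2\nu)^j,\qquad\|F^{(j)}\|\le(2\nu)^j\qquad(0\le j\le N+1).$$

*Localization.* Let $B$ be the ball of radius $2(v+1)\tau$ around $x$, and take $V=C\tau^D\ge|B|$. Let $W=\sum_{y\in B}w_y$, and let $S(u)$ be the propagator of $H+W(u)$ from $-\tau$. Only the perturbation is restricted to $B$, so $H$ keeps its gap. By Duhamel's formula and (2), every term $f$ at $x$ satisfies
$$\|S_t(u)^\dagger fS_t(u)-S(u)^\dagger fS(u)\|\le C\tau\|f\|\sum_{y\notin B}e^{v\tau-d(x,y)}\le C\tau\delta\|f\|.\tag{7}$$
For (iii) we take $B=\Lambda$ instead, and no localization is needed.

*Expansion.* For complex $|z|\le a$, put $W_z=W+zF$ and $\overline W=W_z-\langle W_z\rangle$. Define $\varphi_0=\psi$ and, for $1\le k\le N$,
$$e_k=\langle\psi,\overline W\varphi_{k-1}\rangle,\qquad\varphi_k=R\Big(i\varphi_{k-1}'-\overline W\varphi_{k-1}+\sum_{j=1}^ke_j\varphi_{k-j}\Big).\tag{8}$$
Primes denote derivatives in $u$. The bracket is orthogonal to $\psi$, so it equals $H\varphi_k$.

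For a vector-valued function $f$, let
$$[f]_k=\sup_u\sum_{j=0}^{N+1-k}\frac{\|f^{(j)}(u)\|_k}{j!\,\nu^j}.$$
Lemma 1 and the Leibniz rule give, for $k\le N$,
$$[f']_{k+1}+[\overline Wf]_{k+1}\le\omega[f]_k,\qquad\omega=CN\big(\nu+a\sqrt{V/\Delta}\,\log V\big).$$
Since $N/(\rho\Delta)\le\tau$ and $\Delta^{-1/2}\le\tau^{1/2}$, condition (4) implies
$$\frac{\omega}{\rho\Delta}\le Cc_1+\frac{C\tau^{(D+5)/2}\log\tau}{\kappa}\le C(c_1+C_1^{-1}).$$

The numbers $y_k=[\varphi_k]_k$ satisfy $1\le y_0\le2$ and, by (8),
$$y_k\le\frac{C\omega}{\Delta}\sum_{j=1}^ky_{j-1}y_{k-j}.$$
Comparison with the Catalan recursion yields $y_k\le2(8C\omega/\Delta)^k$. Choose $c_1$ small and $C_1$ large, so that $y_k\le2(\rho/4)^k$ and $\omega$ is below a small constant. We also have $|e_k|\le\omega y_{k-1}$.

Put $\varphi=\sum_{k=0}^N\varphi_k$ and $e=\langle W_z\rangle+\sum_{k=1}^Ne_k$. The residual is
$$\mathcal R:=(H+W_z-e)\varphi-i\varphi'=\overline W\varphi_N-i\varphi_N'-\sum_{\substack{1\le j,k\le N\\ j+k>N}}e_j\varphi_k .$$
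The bounds above give
$$\|\mathcal R\|\le C\omega\rho^N\le\delta,\qquad\|\varphi-\psi\|\le\rho,\qquad|e-\langle W_z\rangle|\le1 .$$
These three quantities are norms of polynomials in $z$. At $z=0$, Cauchy's estimate therefore gives $\|\partial_z\mathcal R\|\le\delta/a$ and $|\partial_ze|\le1+1/a$.

*Endpoints.* The value $\varphi(u)$ depends only on $W_z$ and its derivatives at $u$. Let $\zeta=\partial_z\varphi|_{z=0}$. At $u=0$, $F$ vanishes to all orders, so $\zeta(0)=0$. At $u=-\tau$, $W_z$ agrees to all orders with the constant $z\dot h_x$, so $\varphi_k(-\tau)$ is proportional to $z^k$. Thus at $z=0$ we have $\varphi(-\tau)=\psi$ and $\zeta(-\tau)=-R\dot h_x\psi$.

*Integration.* Set $z=0$ and $\mathcal E(u)=\exp(-i\int_{-\tau}^ue)$. The definition of $\mathcal R$ and its $z$-derivative give
$$i(\mathcal ES^\dagger\varphi)'=-\mathcal ES^\dagger\mathcal R,\qquad i(\mathcal ES^\dagger\zeta)'=\mathcal ES^\dagger\big((F-\partial_ze)\varphi-\partial_z\mathcal R\big).$$
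The first equation implies $\|\mathcal E\varphi-S\psi\|\le\tau\delta\max|\mathcal E|$. Since $\|\varphi\|\ge\langle\psi,\varphi\rangle=1$ and $\tau\delta\le1/2$, it follows that $\max|\mathcal E|\le2$. Hence $\|P^\perp S(0)\psi\|\le2\rho+2\tau\delta$. This proves (iii), and together with (7) it proves (ii).

Now integrate the second equation, replace $\mathcal E\varphi$ by $S\psi$, and apply $P^\perp$, which removes the term with $\partial_ze$. We obtain
$$\Big\|iR\dot h_x\psi-P^\perp\int_{-\tau}^0S^\dagger FS\psi\,du\Big\|\le C\tau^2\delta/a\le C\kappa^2\delta .$$
Together with (7), this proves (i). ∎

### D. Summing the local errors

Let $U(t,t')$ be the propagator of $G$.

**Proposition 1.** *Let $H_s$ be a $C^1$ path of local Hamiltonians with $\|h_x'\|\le1$. Assume (4) and that $G$ is admissible.*

*(i) Under the gap assumption of Problem 1, let $\Psi=U(t_1,0)\psi_0$ with $t_1\in[0,\kappa+\tau]$. If $G(t)=H_1$ for all $t\ge t_1$, the left side of (1) is at most $C|X|\kappa^{D+3}\delta\|O\|$. For every such $t_1$, with or without this condition, single-site observables of norm one have expectations within $C(\rho+\kappa^{D+3}\delta)$ of their values in $\psi_{t_1/\kappa}$.*

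*(ii) Suppose instead that $n\le\tau^D$ and that $\psi(t)$ is a continuous family of unit eigenvectors with $\Delta$-low eigenvalues on $[t_0,t_1]\subset[0,\kappa]$. Then $U(t_1,t_0)\psi(t_0)$ is within $C(\rho+\kappa^{D+3}\delta)$ of $\psi(t_1)$, up to a phase.*

*Proof.* We may assume $\tau\delta\le1/2$, as otherwise the bounds are trivial. In (i), let $\psi(t)=\psi_{t/\kappa}$. Choose phases so that $\dot\psi=-R\dot H\psi$, and put $\Phi(t)=U(t_1,t)S_t\psi(t)$. By (6),
$$\dot\Phi=i\vartheta(t)\Phi+U(t_1,t)S_t\sum_x\xi_x,\qquad\xi_x=-R\dot h_x\psi-iP^\perp K_x\psi,\tag{9}$$
with $\vartheta$ real. Lemma 2(i) gives $\|\xi_x\|\le C\kappa^2\delta$. Integrating (9) and using Lemma 2(iii) at both ends proves (ii).

For (i), let $\|O\|=1$ and $f(t)=\langle\Phi(t),O\Phi(t)\rangle$ for $t\in[0,\kappa+2\tau]$. Then
$$\dot f=2\,\mathrm{Re}\sum_x\langle\psi,O_t\xi_x\rangle,\qquad O_t=S_t^\dagger U(t_1,t)^\dagger OU(t_1,t)S_t .$$
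Let $C_2$ be a large constant. The sites with $d(x,X)\le C_2\kappa$ contribute at most $C|X|\kappa^{D+2}\delta$.

Consider a site at distance $\ell>C_2\kappa$ from $X$. Its $K_x$ part contributes $-i\langle[O_t,K_x]\rangle$. The evolutions involved last at most $5\kappa$ in total, so (2) bounds this by $C\ell e^{-\ell/2}$.

For the other part we use a Gaussian filter whose width depends on the distance, as in Ref. [14]. Take $T^2=\ell/\Delta$. The identity $\int_0^\infty\mathrm{erfc}(u/2T)\sin(uy)\,du=(1-e^{-T^2y^2})/y$ gives
$$\Big\|R-\int_0^\infty\mathrm{erfc}(u/2T)\sin\big(u(H(t)-E)\big)\,du\Big\|\le\Delta^{-1}e^{-\Delta\ell}.$$
Writing $\dot h_x[u]=e^{iuH(t)}\dot h_xe^{-iuH(t)}$, we have
$$4i\,\mathrm{Re}\big\langle O_t\sin\big(u(H(t)-E)\big)\dot h_x\big\rangle=\big\langle\big[O_t,\ \dot h_x[u]-\dot h_x[-u]\big]\big\rangle .$$
For $u\le\ell/(2v)$, this has modulus at most $Ce^{-\ell/4}$ by (2). Larger $u$ contribute at most $CTe^{-c\Delta\ell}$ to the integral. Since $T$ and $\Delta^{-1}$ are at most $\ell$, the site contributes at most $C\ell e^{-c\Delta\ell}$.

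There are at most $C|X|\ell^{D-1}$ sites at distance $\ell$. For large $C_2$, all distant sites together therefore contribute at most $C|X|\Delta^{-D-1}e^{-\Delta\kappa}\le C|X|\kappa^{D+1}\delta$.

Thus $f$ varies by at most $C|X|\kappa^{D+3}\delta$. Since $S_0=e^{-i\tau H_0}$, we have $f(0)=\langle\Psi,O\Psi\rangle$. If $G=H_1$ after $t_1$, then likewise $f(\kappa+2\tau)=\langle\psi_1,O\psi_1\rangle$, which proves the first claim. The second follows by applying Lemma 2(ii) to $f(t_1)$. ∎

*Proof of Theorem 1.* The averaged drive, with $\tau$ from (4), is admissible. The first bound in (5) follows from $\|h_x'\|\le1$, and the second from
$$\partial_t^jg_x(t)=\kappa^{-1}\tau^{-j}\int\theta^{(j)}\big((t-t')/\tau\big)\,h_x'(t'/\kappa)\,dt'.$$
For the uniform drive, let $A_*\ge1$ satisfy $\|h_x^{(j)}\|\le A_*^j$ for $j\le N+1$. This drive is admissible if $\kappa\ge A_*^2\tau$. Indeed, the case $j=1$ of (5) follows from $\tau\nu\ge1$, and the cases $j\ge2$ follow from $A_*/(\kappa\nu)\le\sqrt{\tau/\kappa}\le1$.

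By Proposition 1(i), it remains to meet these conditions and (4), with $\rho$ at most a small constant $\rho_0$ and $C|X|\kappa^{D+3}\rho^N\le\epsilon/4$.

For (a) and (b), take $\rho=\rho_0$ and $N=\lceil C\log(\kappa m)\rceil$. Then $\tau\le C\Delta^{-1}\log^3(\kappa m)$, and in (b) we may take $A_*\le CN^\beta$. All conditions hold if $\kappa\ge C\Delta^{-\alpha}\log^b(\kappa m)$, where $b$ is the stated power of the logarithm. Write $\kappa=y\Delta^{-\alpha}\log^bm$ with $y\geq1$. As $\Delta^{-1}\le m$, we have $\log(\kappa m)\le C(1+\log y)\log m$. So the condition holds once $y$ exceeds a constant.

For (c), take $\rho=\rho_0(\kappa m)^{-\eta'}$ and a sufficiently large constant $N\ge(D+3)/\eta'$. All conditions hold if $\kappa\ge C\Delta^{-\alpha}(\kappa m)^{(\alpha+1)\eta'}$. For $\eta'$ small in terms of $\eta$, this follows from the hypothesis, again because $\Delta^{-1}\le m$. ∎

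## IV. PROVABLE OPTIMALITY OF THE EXPONENT

Earlier lower bounds relate the run time to the length of the ground state path, without geometric locality [15]. We need a lattice example in which the failure is visible on one site.

**Theorem 2.** *Fix $D\ge1$. For every sufficiently large $\kappa$ there is an instance of Problem 1 with range $r=2$, with $\mathrm{poly}(\kappa)$ sites of dimension $O(\log^4\kappa)$, and with*
$$\Delta\ge\kappa^{-1/\alpha}(\log\kappa)^{-(8\alpha+5)}.$$
*It satisfies the smoothness assumption of Theorem 1(b) with $A_0=C_0$ and $\beta=2$. Some of its sites are qubits, called probes, with the following properties.*

*(i) After the uniform drive of duration $\kappa$, every probe has $\langle\sigma^Z\rangle=-1+o(1)$, whereas its value in $\psi_1$ is $1-o(1)$.*

*(ii) Let $s:[0,T]\to[0,1]$ be any continuous schedule from $0$ to $1$, and evolve $\psi_0$ under $H_{s(t)}$. If $\langle\sigma^Z\rangle$ stays within $1/2$ of its value in $\psi_{s(t)}$ for every probe and at all times, then $T>\kappa$.*

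Hence $\alpha$ cannot be lowered in Theorem 1(b) or (c), even for $|X|=1$ and $\epsilon=1/2$. Nor can a schedule tailored to the path follow the ground state with a smaller exponent.

### A. A bath with a fast local response

**Lemma 3.** *For every large integer $L$ there are range-two Hamiltonians $H^b_\lambda=H^b+\lambda W^b$, $|\lambda|\le1$, on at most $L^D$ sites of dimension $O(\log^4L)$, as follows. The terms of $H^b$ and $W^b$ have norm at most $1/(4C_0)$. Each $H^b_\lambda$ has a unique ground state $\psi^b_\lambda$ and gap at least $10\gamma$, where $\gamma=c/(L\log^4L)$. There is a single-site Hermitian $Q$ with $\|Q\|\le1$ such that, uniformly in $\lambda$,*
$$\|(Q\mp1)\psi^b_\lambda\|=o(1)\quad\text{for}\quad\pm\lambda\ge\lambda_*:=CL^{1-\alpha}\log^2L.\tag{10}$$

*Proof.* We place oscillators on a tree that focuses a uniform force onto its root, confine them by convex walls, and truncate them.

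*The tree.* For $1\le k\le L$, let $j=\lfloor\log_2k\rfloor$. Level $k$ consists of the $n_k=2^{j(D-1)}$ vertices $(k,y)$ with $y\in\{0,\dots,2^j-1\}^{D-1}$. For $k>1$, the parent of $(k,y)$ is $(k-1,\lfloor y/2\rfloor)$ if $k$ is a power of two, and $(k-1,y)$ otherwise. Place $(k,y)$ at $(k,\lfloor ky/2^j\rfloor)\in\mathbb Z^D$. This map is injective, and adjacent vertices land within distance two. Call the root $o$.

Let $(x_1,\dots,x_L)$ be a uniformly random path from the root to a leaf. For a real vector $q$ on the tree, put $f(k)=\sqrt{n_k}\,q_{x_k}$. Let $\mathsf L\ge0$ be the graph Laplacian of the path $\{1,\dots,L\}$. Define a positive matrix $\Omega$ by
$$q\cdot\Omega^2q=\mathbb E\big[f\cdot(\mathsf L+L^{-2})f\big]=L^{-2}|q|^2+\sum_{x\to x'}\big(q_{x'}-\sqrt{n_k/n_{k+1}}\,q_x\big)^2,$$
where the sum runs over all edges and $k$ is the level of the parent $x$. Thus $\Omega\ge1/L$. The matrix $\Omega^2$ has nonpositive off-diagonal entries and bounded absolute row sums.

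Any column $\mathsf g$ of $(\mathsf L+t^2)^{-1}$ is nonnegative and sums to $t^{-2}$. Summing its defining equation over $\{1,\dots,k\}$ shows that $|\mathsf g(k+1)-\mathsf g(k)|\le1$. Comparing $\mathsf g(k)$ with averages over intervals then gives
$$L/2\le\mathsf g(k)\le3L/2\quad(t=1/L),\qquad\mathsf g(k)\le3/t\quad(1/L\le t\le1).$$
For $x$ on level $k$, the second bound implies
$$q_x^2\le\mathbb Ef(k)^2\le(3/t)\,\mathbb E[f\cdot(\mathsf L+t^2)f].$$
Hence $((\Omega^2+y^2)^{-1})_{xx}\le3(y^2+L^{-2})^{-1/2}$ whenever $y^2+L^{-2}\le1$. Using $\Omega^{-1}=\frac2\pi\int_0^\infty(\Omega^2+y^2)^{-1}dy$, we obtain
$$(\Omega^{-1})_{xx}\le C\log L.\tag{11}$$

On vectors of the form $q_x=f(k)/\sqrt{n_k}$, the matrix $\Omega^2$ acts as $\mathsf L+L^{-2}$ on $f$. By the first bound on $\mathsf g$, the vector $\mathsf z=\Omega^{-2}\mathbf 1$ therefore satisfies
$$0\le\mathsf z_x\le\tfrac32\Sigma,\qquad\mathsf z_o\ge\tfrac12\Sigma,\qquad\Sigma:=L\sum_k\sqrt{n_k}=\Theta(L^{\alpha-1}).\tag{12}$$

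*The oscillators.* Let $M=\log^2L$. Fix a constant $J\ge1$ that is at least four times every absolute row sum of $\Omega^2$. Define an even convex function $\mathcal W$ by
$$\mathcal W(0)=0,\qquad\mathcal W'(y)=J\log\frac{1+e^{y-M}}{1+e^{-y-M}} .$$
For real $y$ we have $\mathcal W'(y)\le Je^{y-M}$ and $|\mathcal W'(y)-Jy|\le J(M+1)$. In the strip $|\mathrm{Im}\,y|<\pi/2$, $\mathcal W$ is analytic and $|\mathcal W''|\le2J$. With $p_x=-i\partial/\partial q_x$, let
$$\mathsf H=\sum_xp_x^2+q\cdot\Omega^2q+\sum_x\big(\mathcal W(q_x)-\lambda q_x\big).$$
Let $\psi>0$ be its ground state, $E$ its ground energy, and $\bar q_x=\langle q_x\rangle$.

We follow Ref. [12]. Conjugated by its ground state $\psi^0\propto e^{-q\cdot\Omega q/2}$, the heat semigroup of the harmonic part is an Ornstein–Uhlenbeck semigroup, up to a scalar. It preserves log-concavity because marginals of log-concave functions are log-concave. Multiplication by the exponential of a concave function also preserves it. The Trotter formula and the long-time limit show that $\psi/\psi^0$ is log-concave.

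Thus $-\log\psi^2$ has Hessian at least $2\Omega$. For any probability density with this property, the Brascamp–Lieb inequality states that
$$\mathrm{Var}(f)\le\tfrac12\,\mathbb E[\nabla f\cdot\Omega^{-1}\nabla f].$$
Since $\langle f\psi,(\mathsf H-E)f\psi\rangle=\langle|\nabla f|^2\rangle$, the gap of $\mathsf H$ is at least $2/L$ for every $\lambda$. Applying the inequality to the densities proportional to $e^{tq_x}\psi^2$, integrating twice in $t$ and using (11), we also get
$$\langle e^{\pm(q_x-\bar q_x)}\rangle\le L^C.\tag{13}$$

*The response.* The identity $\langle[\mathsf H,p_x]\rangle=0$ reads
$$2(\Omega^2\bar q)_x+\langle\mathcal W'(q_x)\rangle=\lambda.\tag{14}$$
It implies $J|\bar q_x|\le J(M+1)+1+\frac J2\|\bar q\|_\infty$, so $\|\bar q\|_\infty\le2M+4$.

Let $\lambda\ge\lambda_0:=4M/(3\Sigma)$ and $w=\lambda_0\mathsf z/4$. By (12), $w_x\le M/2$ and $w_o\ge M/6$. At any site with $\bar q_x<w_x$, (13) gives $\langle\mathcal W'(q_x)\rangle\le JL^Ce^{-M/2}\le\lambda_0/2$. By (14), $(\Omega^2(w-\bar q))_x\le0$ at such a site. The positive part $y=(w-\bar q)_+$ therefore satisfies
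$$y\cdot\Omega^2y\le y\cdot\Omega^2(w-\bar q)\le0,$$
where the first inequality uses the sign of the off-diagonal entries. So $y=0$ and $\bar q_o\ge M/6$.

By (13), $q_o>0$ with probability $1-o(1)$. By symmetry, $q_o<0$ with probability $1-o(1)$ when $\lambda\le-\lambda_0$. We choose the constant in (10) so that $\lambda_*\ge\lambda_0$.

*Momentum tails.* Translating $q_x$ by a complex number in the strip changes the potential by a function of at most linear growth. This gives an analytic family of type (A) with compact resolvent, in which real translations act unitarily. By the Combes–Thomas argument with O'Connor's lemma [16], $\psi_\mu=e^{\mu p_x}\psi$ is defined for real $|\mu|\le1$. It is an eigenvector, with eigenvalue $E$, of the operator in which $q_x$ is replaced by $q_x-i\mu$.

The real part of the translated potential differs from the original by at most $C$. Hence $\langle\psi_\mu,(\mathsf H-E)\psi_\mu\rangle\le C\|\psi_\mu\|^2$. Conjugating $\mathsf H-E\ge0$ by $e^{\pm iq_x}$ gives $\pm2p_x\le\mathsf H-E+1$. Together these show that $|\partial_\mu\log\|\psi_\mu\|^2|\le C$, so $\langle\cosh p_x\rangle\le C$.

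*Truncation.* Let $\mathcal N_x=\cosh q_x+\cosh p_x$, defined as a sum of forms. The preceding bounds give $\langle\mathcal N_x\rangle\le e^{4M}$. Let $\Pi_x$ be its spectral projection onto $[0,e^{12M}]$, and let $\Pi=\bigotimes_x\Pi_x$. These projections do not depend on $\lambda$.

Since $y\mapsto\cosh\sqrt y$ is convex, Jensen's inequality gives $p_x^2+q_x^2\le CM^2$ as forms on the range of $\Pi_x$. By the min-max principle for the harmonic oscillator, $\Pi_x$ has rank $O(M^2)$. The same form bound shows that every term of $\Pi\mathsf H\Pi$ has norm $O(M^2)$.

Put $\phi=(1-\Pi)\psi$. Then $\|\phi\|^2\le L^De^{-8M}$. Also $\langle\phi,\mathcal N_x\phi\rangle\le e^{4M}$, because $\Pi$ commutes with $\mathcal N_x$. Cauchy–Schwarz and $y^4\le24\cosh y$ give $\langle\phi,(p_x^2+q_x^2)\phi\rangle\le Ce^{2M}\|\phi\|$. As $E\ge-L^{D+2}$, we conclude that
$$\langle\Pi\psi,(\mathsf H-E)\Pi\psi\rangle=\langle\phi,(\mathsf H-E)\phi\rangle\le L^Ce^{-2M}.$$

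On the range of $\Pi$, the lowest eigenvalue of $\Pi\mathsf H\Pi$ is thus at most $E+2L^Ce^{-2M}$. The second is at least $E+2/L$ by min-max. So the gap is at least $1/L$, and the ground state is $\psi+o(1)$ up to a phase. Take $H^b_\lambda=\Pi\mathsf H\Pi/(CM^2)$ and $Q=\Pi_o\,\mathrm{sgn}(q_o)\Pi_o$. Then (10) follows from $(Q\mp1)^2\le2(1\mp Q)$. ∎

### B. A probe that cannot follow

*Proof of Theorem 2.* Let $L$ be the largest integer with $L^\alpha\log^{8\alpha+2}L\le\kappa$, and put $\Delta=1/(L\log^{8\alpha+5}L)$. This satisfies the stated bound on $\Delta$, and
$$\Delta=o(\gamma),\qquad\kappa\lambda_*\Delta=o(1).\tag{15}$$
Place a qubit next to the root of the bath and define the *cell*
$$\widehat H_\lambda=H^b_\lambda-\gamma\,Q\sigma^Z+\Delta\,\sigma^X .$$
For each $\theta_j=1/3+3j\lambda_*$ in $[1/3,2/3]$, take a disjoint, uncoupled copy of the cell with $\lambda=\theta(s)-\theta_j$. Let $H_s$ be the sum of these copies. There are $\Theta(1/\lambda_*)$ of them. The bounds on size, range and derivatives follow from Lemma 3.

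*The gap.* Let $E^b$ be the ground energy of $H^b_\lambda$. Each of $H^b_\lambda\mp\gamma Q$ has one eigenvalue within $\gamma$ of $E^b$, and all others are at least $E^b+9\gamma$. Their ground states $\phi_\pm$ have bath energy at most $E^b+2\gamma$. Hence $|\langle\phi_\pm,\psi^b_\lambda\rangle|^2\ge4/5$ and $|\langle\phi_+,\phi_-\rangle|\ge3/5$.

The compression of $\widehat H_\lambda$ to the span of $\phi_+\otimes{\uparrow}$ and $\phi_-\otimes{\downarrow}$ therefore has level splitting at least $6\Delta/5$. The complementary block lies more than $\gamma$ higher, and the coupling between the blocks has norm at most $\Delta$. By the Schur complement formula, the two levels shift by $O(\Delta^2/\gamma)=o(\Delta)$. So each cell, and hence $H_s$, has a unique ground state and gap at least $\Delta$.

*The levels for $|\lambda|\ge\lambda_*$.* By (10) and (15), $\psi^b_\lambda\otimes{\uparrow}$ and $\psi^b_\lambda\otimes{\downarrow}$ are approximate eigenvectors of $\widehat H_\lambda$ with residuals $o(\gamma)$. The third eigenvalue is at least $E^b+8\gamma$. The two lowest eigenvalues are thus $E^b\pm\gamma+o(\gamma)$. Both are $\gamma$-low, and their eigenvectors are within $o(1)$ of these product vectors. The ground state has spin down for $\lambda\le-\lambda_*$ and spin up for $\lambda\ge\lambda_*$.

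*Proof of (i).* We apply Proposition 1(ii) to one cell, with $\gamma$ in place of $\Delta$, $\rho=1/\log L$ and $N=\lceil\log L\rceil$. Then $\tau=\Theta(L\log^8L)$. Condition (4) holds, the uniform drive is admissible, the cell has fewer than $\tau^D$ sites, and $\rho+\kappa^{D+3}\delta=o(1)$. Up to phases and errors $o(1)$, the evolution has three stages.

1. Until $\lambda=-\lambda_*$, the cell follows its ground state. It arrives at $\psi^b_{-\lambda_*}\otimes{\downarrow}$.
2. The window $|\lambda|\le\lambda_*$ lasts a time $O(\kappa\lambda_*)$. By (15), we may drop $\Delta\sigma^X$ there. The spin then stays down, and the bath follows the ground state of $H^b_\lambda+\gamma Q$, whose gap is at least $8\gamma$. By (10), this ground state is within $o(1)$ of $\psi^b_\lambda$ at both ends of the window. The cell arrives at $\psi^b_{\lambda_*}\otimes{\downarrow}$.
3. This vector is now the first excited state of the cell. Its eigenvalue stays $\gamma$-low, so the cell follows it until the end.

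The probe ends with spin down, while the final ground state has spin up.

*Proof of (ii).* Let $t_j^\pm$ be the first time at which $\theta(s(t))=\theta_j\pm\lambda_*$. The intervals $[t_j^-,t_j^+]$ are disjoint. By assumption, $\langle\sigma^Z\rangle$ on probe $j$ changes by at least $1-o(1)$ during the $j$-th interval. Its rate of change is at most $\|[H_s,\sigma^Z]\|=2\Delta$. Summing over $j$ gives $T\ge c/(\lambda_*\Delta)$, which exceeds $\kappa$ by (15). ∎

Each site in these examples can be stored in $O(\log\log(1/\Delta))$ qubits. Whether $(D+5)/2$ remains optimal at fixed site dimension and fixed range is left open.

---

[1] A. Elgart and G. A. Hagedorn, J. Math. Phys. **53**, 102202 (2012).

[2] J. Cunningham, An $O(g^{-2}\log(g^{-1}))$ bound on the time complexity of adiabatic ground-state tracking (2026), arXiv:2612.04827.

[3] S. Bachmann, W. De Roeck, and M. Fraas, Phys. Rev. Lett. **119**, 060201 (2017); Commun. Math. Phys. **361**, 997 (2018).

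[4] R. Bandyopadhyay, R. Molteni, N. A. McMahon, and V. Dunjko, Quantum advantage in predicting ground state properties beyond constant gaps.

[5] Y. Ge, A. Molnár, and J. I. Cirac, Phys. Rev. Lett. **116**, 080503 (2016).

[6] S. Bachmann, M. Maier, and A. Young, Stretched-exponentially sharp local counterdiabatic driving (2026), arXiv:2612.35653.

[7] A. Orfi and D. Sels, Efficient local counterdiabatic driving (2026), arXiv:2611.36406.

[8] T. Kuwahara, I. Arad, L. Amico, and V. Vedral, Local reversibility and entanglement structure of many-body ground states, arXiv:1502.05330.

[9] J. M. Combes and L. Thomas, Commun. Math. Phys. **34**, 251 (1973).

[10] G. Nenciu, Commun. Math. Phys. **152**, 479 (1993); G. A. Hagedorn and A. Joye, J. Math. Anal. Appl. **267**, 235 (2002).

[11] J. Haah, M. B. Hastings, R. Kothari, and G. H. Low, Quantum algorithm for simulating real time evolution of lattice Hamiltonians, arXiv:1801.03922.

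[12] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).

[13] E. H. Lieb and D. W. Robinson, Commun. Math. Phys. **28**, 251 (1972); B. Nachtergaele, R. Sims, and A. Young, J. Math. Phys. **60**, 061101 (2019).

[14] M. B. Hastings and X.-G. Wen, Phys. Rev. B **72**, 045141 (2005); M. B. Hastings and T. Koma, Commun. Math. Phys. **265**, 781 (2006).

[15] S. Boixo and R. D. Somma, Phys. Rev. A **81**, 032308 (2010).

[16] M. Reed and B. Simon, *Methods of Modern Mathematical Physics IV: Analysis of Operators* (Academic Press, 1978), Secs. XII.2 and XIII.11.
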